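# Tight Average-Case Bounds for RoPE-based Transformers on Random Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Liang, Long, Shi and Song proved that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, a RoPE-based Transformer with constant depth and polynomial precision errs on some arithmetic formulas and on some Boolean formulas. This leaves room for near-perfect accuracy on typical inputs. Assuming the non-uniform version of the same separation, we determine the best achievable performance on balanced formulas with independently drawn symbols.

Over a field with $q$ elements, with uniform leaves and uniform operators from $\{+,-,\times\}$, the optimal limiting accuracy is $2/(q+1)$. It is attained by always answering $0$. For NAND formulas of length $n$ at the critical leaf bias, the optimal advantage over guessing is $n^{-\gamma+o(1)}$, where $\gamma=\log_2\frac{1+\sqrt5}{2}-\frac12\approx0.194$. It is attained by one attention layer that counts ones. We also find the exponent for every other non-affine Boolean gate at a stationary bias. The lower bounds hold for all $\mathsf{TC}^0$ circuits. They rest on an embedding of worst-case formulas into random ones whose $\chi^2$-divergence is bounded by a constant.

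## 1 Introduction

A forward pass of a Transformer is a shallow parallel computation, and circuit complexity is a standard way to describe its limits. Merrill and Sabharwal [MS23] placed log-precision Transformers in $\mathsf{TC}^0$, and Chiang [Chi24] extended this to polynomial precision. Chen et al. [CLL+24] obtained the same bound for Rotary Position Embedding (RoPE). They deduced that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, these models solve neither arithmetic formula evaluation nor the Boolean formula value problem.

These hardness theorems are consistent with a model that makes one mistake per input length, and [CLL+24] close by noting a possible gap between such limitations and observed performance. Models are usually tested on sampled inputs. This leads to the following question:

> *How accurately can a RoPE-based Transformer evaluate a random formula?*

The usual route to average-case hardness is an exact random self-reduction, as for products in a group [Kil88]. For NAND formulas this route is blocked. The number of ones has an inverse-polynomial correlation with the value. A shallow reduction producing exactly random instances with a prescribed value would let us amplify this correlation and prove $\mathsf{TC}^0=\mathsf{NC}^1$.

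We instead keep the second moment of the likelihood ratio bounded. We embed a worst-case formula one gate at a time. After each gate, we hide the result at a random pivotal position of a slightly taller random formula. This preserves the value exactly and returns the second moment to a fixed constant. An orthogonal projection argument then gives the sharp bounds.

Our contributions, relative to [CLL+24], are the following.

- Every Boolean formula of depth $t$ embeds into random formulas of height $O(t)$ with bounded $\chi^2$-divergence. This result is unconditional (Theorem 4.5).
- Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no RoPE-based Transformer beats the constant answer $0$ on random arithmetic formulas by more than $n^{-\Omega(1)}$ at all large lengths. We compute the optimal accuracy for every frequency of multiplication (Theorem 5.6).
- Under the same assumption, we determine the exponent of the optimal advantage on random Boolean formulas. For symmetric gates, one attention layer attains it without using positions (Theorem 5.7).

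**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 develops the reduction from worst-case to random formulas. Section 5 derives the tight bounds. Sections 6 and 7 give conclusions and limitations. Three supporting proofs appear in the appendix.

## 2 Related Work

**Limitations of Transformers.** Boolean formula evaluation is $\mathsf{NC}^1$-complete [Bus87], which underlies the worst-case results of [FZG+23, CLL+24]. Logarithmic depth suffices for Transformers to solve it [JSH+26], and constant-depth padded Transformers can capture $\mathsf{TC}^0$ exactly [SMCS26]. He et al. [HFX+26] use shallow-circuit simulations to study success without a chain of thought. Liu, Baraniuk and Sonkar [LBS26] examine recursive majority, giving experiments and a conditional worst-case limitation. Theorem 5.7 determines the optimal advantage for that function on uniform inputs, up to $n^{o(1)}$.

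**Average-case complexity on trees.** Products in a non-solvable group are $\mathsf{NC}^1$-hard on average [Bar89, Kil88]. The closest earlier work to ours is by Moitra, Mossel and Sandon [MMS20]. They use this fact to design a 16-label broadcast process for which predicting the root with constant advantage is $\mathsf{NC}^1$-hard. Huang and Mossel [HM25] prove unconditional bounds for broadcast processes against low-degree polynomials, a class that does not contain $\mathsf{TC}^0$. Our formulas have independent symbols, our reduction uses no non-solvable group, and our bounds identify the optimal accuracy or exponent.

**Techniques we build on.** Our use of the minimax theorem follows [GHR92] and Nisan's proof of the hard-core lemma [Imp95]. Amplifying hardness through noise stability, including with recursive majority, is due to O'Donnell [OD04]. Theorem 4.7 is a Hilbert-space version of that idea. The planting in Lemma 4.4 uses size-biasing along a path [LPP95] and the classical second-moment calculation for branching processes. Random projections adapted to a product measure appear in [RST15]. To our knowledge, the bounded-divergence embedding and the resulting tight bounds are new.

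## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 recall circuits and Transformers. Section 3.4 defines random formulas.

### 3.1 Notations

For functions on a probability space, $\langle F,G\rangle=\mathbb E[FG]$ and $\|F\|^2=\mathbb E[F^2]$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Implicit constants may depend on the fixed formula distribution.

### 3.2 Circuit Complexity

All classes are non-uniform. The class $\mathsf{TC}^0$ is defined by polynomial-size, constant-depth circuits with NOT gates and unbounded fan-in AND, OR and MAJORITY gates. We call these threshold circuits. The class $\mathsf{NC}^1$ is defined by logarithmic-depth circuits of bounded fan-in.

A *De Morgan formula* has binary AND and OR gates, with literals at its leaves. One of depth $t$ involves at most $2^t$ variables, and its negation also has depth $t$. Unfolding circuits into formulas gives the following.

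**Fact 3.1.** If all De Morgan formulas of depth $t$ have threshold circuits of depth $O(1)$ and size $2^{O(t)}$, then $\mathsf{TC}^0=\mathsf{NC}^1$.

### 3.3 Transformer Blocks

**Definition 3.2 (RoPE-based Transformer, [CLL+24]).** An attention layer maps an $n\times d$ matrix $X$ to $\operatorname{diag}(H\mathbf 1_n)^{-1}HXW_V$, where
$$H_{i,j}=\exp(X_{i,*}W_QR_{j-i}W_K^\top X_{j,*}^\top)$$
and $R_{j-i}$ is the rotary matrix. A RoPE-based Transformer embeds its tokens and then alternates $O(1)$ attention layers with $\mathsf{TC}^0$-computable maps, such as MLPs and layer normalization. It has dimension $d\le O(n)$ and floating-point precision $\mathrm{poly}(n)$.

The answer is read by comparing entries of the last row with each other or with constants. We allow all parameters to depend arbitrarily on $n$.

**Lemma 3.3 (Non-uniform form of Theorem 4.8 in [CLL+24]).** A RoPE-based Transformer is computed by a family of threshold circuits of constant depth and polynomial size.

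Here the weights and the entries of the rotary matrices are hard-wired, so no circuit for sine or cosine is needed.

### 3.4 Random Formulas

**Definition 3.4 (Random formula model).** A model consists of a finite value set $D$ with $|D|\ge2$, an arity $k\ge2$, a distribution on gates $D^k\to D$, and a fully supported leaf distribution on $D$. A random formula of height $h$ is the complete $k$-ary tree of that height, with all gates and leaves drawn independently.

We write $\mu_h$ for its law, $\Omega_h$ for the support, $\operatorname{val}(y)$ for the value of $y\in\Omega_h$, and $\pi_h$ for the law of that value.

Formulas are written in postfix or fully parenthesized notation. The length is $n=\Theta(k^h)$, and each node occupies a fixed position in the string.

**Definition 3.5 (Arithmetic model).** In $\mathsf{Arith}(q,s)$, the leaves are uniform in the fixed field $\mathrm{GF}(q)$. Each gate is $\times$ with probability $s$, and each of $+$ and $-$ with probability $(1-s)/2$.

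**Definition 3.6 (Boolean model).** In $\mathsf{Bool}(g,\alpha)$, every gate is a fixed function $g:\{0,1\}^k\to\{0,1\}$ that is not affine over $\mathrm{GF}(2)$. Each leaf is $1$ with probability $\alpha\in(0,1)$. We require $\alpha$ to be stationary, meaning that $\Pr[g=1]=\alpha$ on independent inputs of bias $\alpha$. The *advantage* of a predictor $A$ is
$$\operatorname{adv}(A)=\Pr[A=1\mid\operatorname{val}=1]-\Pr[A=1\mid\operatorname{val}=0].$$

On a test set with balanced labels, the accuracy of $A$ is $(1+\operatorname{adv}(A))/2$. Affine gates are excluded because their formulas compute parities, which lie in $\mathsf{TC}^0$. For NAND, the stationary bias is $(\sqrt5-1)/2$, as in the classical random game tree [Pea80]. For three-input majority it is $1/2$.

## 4 Complexity of Predicting Random Formulas

Section 4.1 introduces encodings. Section 4.2 encodes one gate, and Section 4.3 reduces the energy of an encoding. Section 4.4 combines these two steps. Section 4.5 proves the main reduction.

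### 4.1 Encodings and Admissible Models

**Definition 4.1 (Encoding).** A *template* $\tau$ of height $h$ is a formula in which each leaf carries a $D$-valued function of at most one Boolean variable. An assignment $x$ turns it into a formula $\tau(x)\in\Omega_h$.

An *encoding* of a function $\Phi$ is a random template such that $\operatorname{val}(\tau(x))=\Phi(x)$ for every $x$ and every outcome of $\tau$. Its *energy* is $\max_x\|\omega_x\|^2$, with the norm taken under $\mu_h$, where
$$\omega_x(y)=\Pr[\tau(x)=y]/\mu_h(y).$$

The energy is one plus the largest $\chi^2$-divergence of $\tau(x)$ from $\mu_h$.

Let $\mathcal F_t$ consist of the functions $\phi\circ f$, where $f$ is a De Morgan formula of depth at most $t$ and $\phi:\{0,1\}\to D$. This family is closed under composition with maps $D\to D$.

Consider an edge from a node to one of its children. Fixing the values of the other children turns the node's gate into a map $D\to D$. Call the edge *open* if that map is a bijection.

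**Definition 4.2 (Admissible model).** A model is admissible if there are constants $\beta>0$, $\lambda>1$ and $\ell\ge1$ with the following properties.

- **(A1)** $\pi_h(a)\ge\beta$ for all $h\ge0$ and $a\in D$.
- **(A2)** At every height $h\ge1$, the expected number of open edges at the root is at least $\lambda$.
- **(A3)** For all $a,b\in D$, some template of height $\ell$ in two variables $\xi_1,\xi_2$ has value $b$ when $\xi_1\wedge\xi_2=1$, and value $a$ otherwise.

We fix an admissible model for the rest of this section.

### 4.2 Encoding a Single Gate

Let $w>0$ be the least probability of an assignment of gates to the tree of height $\ell$.

**Lemma 4.3 (Single gate).** Suppose every member of $\mathcal F_t$ has an encoding of height $h$ and energy at most $E$. Then every member of $\mathcal F_{t+1}$ has an encoding of height $h+\ell$ and energy at most $E^{k^\ell}/w$.

*Proof.* By De Morgan's law, any member of $\mathcal F_{t+1}$ can be written as $\phi(f_1\wedge f_2)$, with $f_1,f_2$ of depth at most $t$. Take the template in (A3) for $a=\phi(0)$ and $b=\phi(1)$, and substitute $f_i$ for $\xi_i$. Each of its $k^\ell$ leaves becomes a member of $\mathcal F_t$. Replace these leaves by independent encodings.

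Second moments of independent densities multiply. The fixed gates contribute at most $1/w$, and each leaf contributes at most $E$. ∎

### 4.3 Diluting an Encoding

Repeated use of Lemma 4.3 alone would give an energy bound doubly exponential in $t$. The next lemma prevents this growth. Set
$$B=\frac{k^2}{\beta^2(\lambda-1)}.$$

**Lemma 4.4 (Dilution).** Suppose every member of $\mathcal F_t$ has an encoding of height $h$ and energy at most $E$. Then, for each $r\ge1$, every member has an encoding of height $h+r$ and energy at most $E\lambda^{-r}+B$.

*Proof.* Let $y\sim\mu_{h+r}$, and write $y_u$ for the subformula at a node $u$. Call $u$ *live* if every edge from the root to $u$ is open. In that case the edge maps compose to a bijection $C_u$, and
$$\operatorname{val}(y)=C_u(\operatorname{val}(y_u)).$$
Neither the liveness of $u$ nor the map $C_u$ depends on $y_u$.

*Counting live nodes.* Let $\Lambda_i$ be the expected number of live nodes at depth $i$, and put $\Lambda=\Lambda_r$. The edge maps along a fixed path depend on disjoint sets of symbols, so they are independent. Hence $\Lambda_i$ is the product of the expected numbers of open edges per node at the first $i$ levels. By (A2), $\Lambda_{i+1}\ge\lambda\Lambda_i$.

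Let $u\ne v$ have depth $r$, and let their lowest common ancestor have depth $i$. If both are live, then that ancestor is live, and the paths to $u$ and $v$ from its two relevant children are open. These three events depend on disjoint sets of symbols. Summing over pairs gives
$$\sum_{u\ne v}\Pr[u,v\text{ live}]\le\sum_{i=0}^{r-1}\Lambda_i\,k^2\Big(\frac{\Lambda}{\Lambda_{i+1}}\Big)^2\le k^2\Lambda^2\sum_{i\ge0}\lambda^{-i-1}=\frac{k^2\Lambda^2}{\lambda-1}.\tag{1}$$

*Construction.* Fix $\Phi\in\mathcal F_t$. For each bijection $C$ of $D$, choose an encoding $\tau_C$ of $C^{-1}\circ\Phi$ with height $h$ and energy at most $E$.

Draw a pair $(u,y)$, with $u$ at depth $r$, with probability $\mu_{h+r}(y)\mathbf 1[u\text{ live}]/\Lambda$. Replace $y_u$ by a fresh sample of $\tau_{C_u}$. The resulting template encodes $\Phi$.

*Energy.* Fix $x$, and let $\omega_C$ be the density of $\tau_C(x)$. The new density is
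$$\omega(y)=\frac1\Lambda\sum_{u}\mathbf 1[u\text{ live}]\,\omega_{C_u}(y_u).$$
Expand its square. For the diagonal term at $u$, condition on everything outside $y_u$. The diagonal terms then contribute at most $E\Lambda/\Lambda^2\le E\lambda^{-r}$.

For the remaining terms, condition on the gates above depth $r$ and on the values of all nodes at depth $r$. This determines the live nodes and their maps $C_u$. The subformulas $y_u$ remain independent, and (A1) gives
$$\mathbb E[\omega_C(y_u)\mid\operatorname{val}(y_u)=a]\le1/\pi_h(a)\le1/\beta.$$
By (1), these terms contribute at most $B$. ∎

### 4.4 Encoding a Whole Formula

**Theorem 4.5 (Bounded-energy embedding).** There are constants $K$ and $M$, depending only on the model, such that every member of $\mathcal F_t$ has an encoding of height $Kt$ and energy at most $M$.

*Proof.* Put $M=2B$. Choose $r\ge1$ with $\lambda^{-r}M^{k^\ell}/w\le B$, and let $K=\ell+r$.

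A member of $\mathcal F_0$ is encoded by a single leaf, with energy at most $1/\beta$. This is at most $M$ because $\lambda\le k$. To pass from $t$ to $t+1$, apply Lemma 4.3 and then Lemma 4.4. The height increases by $K$, and the energy is again at most $2B$. ∎

### 4.5 Main Result: From Prediction to Exact Evaluation

Write $h=h_0+j$. A formula of height $h$ consists of $k^j$ independent *blocks* of height $h_0$, together with the gates above them, which we call the *skeleton*.

**Definition 4.6 (Block stability).** For $\phi:D\to\mathbb R$, let $F=\phi\circ\operatorname{val}$ and $\bar F=\mathbb E[F\mid\text{skeleton}]$. Obtain $y^\rho$ from $y$ by keeping the skeleton and independently resampling each block with probability $1-\rho$. Define
$$\operatorname{Stab}_\rho(\phi)=\mathbb E[F(y)F(y^\rho)]-\mathbb E[\bar F^2].$$

For each skeleton, let $F=\sum_SF_S$ be the Efron–Stein decomposition over blocks [OD14, Chapter 8]. The component $F_S$ depends only on the blocks in $S$ and has mean zero in each of them. We have $F_\emptyset=\bar F$ and
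$$\operatorname{Stab}_\rho(\phi)=\sum_{S\ne\emptyset}\rho^{|S|}\|F_S\|^2.\tag{2}$$

**Theorem 4.7 (Main reduction).** Let $\rho=1-1/(2M)$, $h_0=Kt\le h$ and $0<\eta\le1$. Suppose $A:\Omega_h\to\{0,1\}$ has a threshold circuit of depth $d_0$ and size $Z$. Then at least one of the following holds.

- **(a)** Every De Morgan formula of depth at most $t$ has a threshold circuit of depth $d_0+O(1)$ and size $\mathrm{poly}(Z,2^t,1/\eta)$.
- **(b)** For every $\phi:D\to\mathbb R$,
$$|\langle A,F-\bar F\rangle|\le\sqrt{\operatorname{Stab}_\rho(\phi)}+k^{h/2}\eta\,\|F\|.$$

*Proof.* A *slice* of $A$ is a function $A'$ on $\Omega_{h_0}$ obtained by fixing the skeleton and all blocks but one. A *test* is a function $x\mapsto A'(\tau(x))$ or its complement, where $A'$ is a slice and $\tau$ is a template of height $h_0$. Up to complementation, a test is computed by the circuit for $A$ with its inputs replaced by constants and literals.

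*Step 1: two indistinguishable distributions.* Let $f$ be a nonconstant De Morgan formula of depth at most $t$. Consider the finite zero-sum game in which one player picks a test $T$ on the variables of $f$, and the other picks $(x_0,x_1)\in f^{-1}(0)\times f^{-1}(1)$. The first player receives $T(x_1)-T(x_0)$.

Suppose the value exceeds $\eta$. Sample $O(2^t/\eta^2)$ tests from an optimal strategy. By Hoeffding's inequality and a union bound over at most $2^{2^t}$ inputs, some sample has its average within $\eta/3$ of the expectation at every input. A threshold of these tests computes $f$.

If this happens for every $f$, then (a) holds. Otherwise, the minimax theorem supplies a formula $f$ and distributions $\nu_i$ on $f^{-1}(i)$ such that
$$|\mathbb E_{\nu_1}T-\mathbb E_{\nu_0}T|\le\eta\qquad\text{for every test }T.\tag{3}$$

*Step 2: a subspace almost orthogonal to all slices.* Fix $o\in D$. For each $b\ne o$, use Theorem 4.5 to obtain an encoding $\tau_b$ of the function that equals $b$ when $f=1$ and $o$ when $f=0$.

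Let $\omega_{b,i}$ be the density of $\tau_b(x)$ for $x\sim\nu_i$, and put $\psi_b=\omega_{b,1}-\omega_{b,0}$. The two densities have disjoint supports, and by convexity each has squared norm at most $M$. Therefore
$$\mathbb E\psi_b=0,\qquad\|\psi_b\|^2\le2M,\qquad\langle\psi_b,\phi\circ\operatorname{val}\rangle=\phi(b)-\phi(o).\tag{4}$$
Averaging (3) over $\tau_b$ gives $|\langle\psi_b,A'\rangle|\le\eta$ for every slice $A'$.

Let $P$ be the orthogonal projection onto the span of the $\psi_b$ in $L^2(\mu_{h_0})$. If $\psi=\sum_bc_b\psi_b$, then (4) gives $c_b=\mathbb E[\psi\,\mathbf 1[\operatorname{val}=b]]$. Hence $\sum_b|c_b|\le\mathbb E|\psi|\le\|\psi\|$, and $|\langle\psi,A'\rangle|\le\eta\|\psi\|$. It follows that
$$\|PA'\|\le\eta\qquad\text{for every slice }A'.\tag{5}$$

Let $V$ be the space of mean-zero functions of a block's value. For $v=\phi\circ\operatorname{val}\in V$, equation (4) gives
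$$\|Pv\|^2\ge\frac{\max_b(\phi(b)-\phi(o))^2}{2M}\ge\frac{\|v\|^2}{2M}.$$
Thus $I-P$ has operator norm at most $\sqrt\rho$ on $V$. It also fixes constants and preserves means.

*Step 3: projecting in every block.* Let $P_i$ act as $P$ on block $i$, and put $Q=\prod_i(I-P_i)$. The $P_i$ are commuting orthogonal projections, so (5) implies
$$\|A-QA\|^2\le\sum_i\|P_iA\|^2\le k^h\eta^2.$$

For a fixed skeleton, $F$ depends only on the values of the blocks. Hence $F_S\in V^{\otimes S}$, and $\|QF_S\|^2\le\rho^{|S|}\|F_S\|^2$. Each $QF_S$ still depends only on the blocks in $S$ and has mean zero in each, so these functions are mutually orthogonal. Since $Q\bar F=\bar F$, equation (2) gives
$$\|QF-\bar F\|^2\le\operatorname{Stab}_\rho(\phi).$$
Finally,
$$\langle A,F-\bar F\rangle=\langle A,QF-\bar F\rangle+\langle A-QA,F\rangle.$$
Cauchy–Schwarz and $\|A\|\le1$ yield (b). ∎

## 5 Hardness

Sections 5.1 and 5.2 verify admissibility and bound the block stability for arithmetic and Boolean formulas. Section 5.3 states the resulting tight bounds.

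### 5.1 Arithmetic Formula Evaluation Problem

For $0<s<1/2$, define
$$e_*=\frac{1-2s}{1-2s+s/q},\qquad z_*=1-\Big(1-\frac1q\Big)e_*=\frac{1-s}{q(1-2s)+s}.$$

**Lemma 5.1 (Law of the value).** For $0<s<1/2$, the model $\mathsf{Arith}(q,s)$ is admissible with $\beta=e_*/q$, and
$$z_*-(2s)^h\le\pi_h(0)\le z_*.$$
Conditional on any skeleton, $0$ is a most likely value.

*Proof.* Say that a random field element has *parameter* $e\in[0,1]$ if it is uniform with probability $e$ and is $0$ otherwise. For independent elements with parameters $e$ and $e'$, the sum and difference have parameter $1-(1-e)(1-e')$. The product has parameter $(1-1/q)ee'$.

This family of laws is also closed under mixtures. It therefore contains every $\pi_h$, as well as the law of the value given any skeleton. This proves the last assertion.

Put $b=1-2s+s/q\in(0,1)$. The parameter of $\pi_h$ satisfies $e_0=1$ and $e_{h+1}=2(1-s)e_h-be_h^2$. Equivalently,
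$$e_{h+1}-e_*=(e_h-e_*)(1-be_h).$$
For $e_h\in[e_*,1]$, the last factor lies in $(0,2s]$. Hence $0\le e_h-e_*\le(2s)^h$, which gives the bounds on $\pi_h(0)$ and (A1).

Both edges below an addition or subtraction are open, so (A2) holds with $\lambda=2(1-s)$. For (A3) with target values $a,a'$, use $(\zeta\times\xi_2)+(a\times1)$, where the leaf $\zeta$ carries the function $(a'-a)\xi_1$. ∎

**Lemma 5.2 (Arithmetic stability, proved in Appendix A).** Fix $0<s<1/2$ and $\rho\in(0,1)$. There is $c>0$ such that, for all $h_0$ and $j$, every indicator $\phi$ of a field element satisfies $\operatorname{Stab}_\rho(\phi)\le(1-c)^j$.

### 5.2 Boolean Formula Value Problem

Put $\sigma=\sqrt{\alpha(1-\alpha)}$ and $\chi(x)=(x-\alpha)/\sigma$. Take the biased Fourier expansion
$$\chi(g(x))=\sum_{S}\hat g(S)\prod_{i\in S}\chi(x_i).$$
Stationarity gives $\hat g(\emptyset)=0$ and $\sum_S\hat g(S)^2=1$. Define
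$$\kappa=\sum_{i=1}^k\hat g(\{i\})^2,\qquad\gamma=\tfrac12\log_k(1/\kappa).$$
When $\kappa>0$, we have $\kappa^{h/2}=\Theta(n^{-\gamma})$. Directly from the definitions,
$$\langle A,\chi\circ\operatorname{val}\rangle=\sigma\cdot\operatorname{adv}(A).\tag{6}$$

**Lemma 5.3 (Admissibility, proved in Appendix B).** Every model $\mathsf{Bool}(g,\alpha)$ is admissible and has $\kappa<1$.

**Lemma 5.4 (Boolean stability).** Fix $\rho\in(0,1)$ and $\kappa'\in(0,1)$ with $\kappa'\ge\kappa$. Then $\operatorname{Stab}_\rho(\chi)=O((\kappa')^j)$, uniformly in $h_0$.

*Proof.* Suppose the inputs to two copies of $g$ form independent pairs, each with correlation $r$. The outputs then have correlation $G(r)=\sum_S\hat g(S)^2r^{|S|}$. Thus $\operatorname{Stab}_\rho(\chi)=\rho_j$, where $\rho_0=\rho$ and $\rho_{i+1}=G(\rho_i)$.

On $[0,1]$ we have $G(r)\le\kappa'r+(1-\kappa')r^2$. This first gives $\rho_{i+1}\le(\kappa'+(1-\kappa')\rho)\rho_i$, so $\sum_i\rho_i<\infty$. It then gives
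$$\rho_j\le(\kappa')^j\prod_{i\ge0}(1+\rho_i/\kappa')=O((\kappa')^j).\qquad∎$$

**Lemma 5.5 (Counting, proved in Appendix B).** If $\kappa>0$, some linear threshold function of the leaves has advantage $\Omega(n^{-\gamma}/\sqrt{\log n})$. If $g$ is also symmetric, this advantage is attained by a one-layer RoPE-based Transformer with dimension $2$ and precision $O(\log n)$.

### 5.3 Hardness Results

By Lemma 3.3, both of the following theorems apply to every RoPE-based Transformer.

**Theorem 5.6 (Optimal accuracy on arithmetic formulas).** Fix a prime power $q$ and $0<s<1/2$. There is $\delta>0$ such that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, every $\mathsf{TC}^0$ predictor $A$ for $\mathsf{Arith}(q,s)$ satisfies
$$\Pr[A=\operatorname{val}]\le\frac{1-s}{q(1-2s)+s}+O(n^{-\delta})$$
for infinitely many $h$. The constant answer $0$ attains the main term up to $O(n^{-\delta})$. For uniformly chosen operators, that term is $2/(q+1)$.

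*Proof.* Apply Theorem 4.7 to each $A_a=\mathbf 1[A=a]$, with $t=\lfloor h/(2K)\rfloor$ and $\eta=2^{-h}$. Both $Z$ and $1/\eta$ are $2^{O(t)}$. If (a) held for some $a$ at every large $h$, Fact 3.1 would give $\mathsf{TC}^0=\mathsf{NC}^1$. So, for infinitely many $h$, alternative (b) holds for all $a$.

Let $F_a=\mathbf 1[\operatorname{val}=a]$. Since $j\ge h/2$, Lemma 5.2 gives
$$\Pr[A=\operatorname{val}]=\sum_a\langle A_a,F_a\rangle\le\sum_a\langle A_a,\bar F_a\rangle+q\big((1-c)^{h/4}+2^{-h/2}\big).$$
By Lemma 5.1, $\bar F_a\le\bar F_0$ pointwise. As $\sum_aA_a=1$, the sum on the right is at most $\pi_h(0)\le z_*$. The same lemma gives the accuracy of the constant answer. Setting $s=1/3$ gives $z_*=2/(q+1)$. ∎

For the remaining values of $s$, the optimal limiting accuracy is $1$. At $s=0$ the value is a signed sum of the leaves, which is computable in $\mathsf{TC}^0$. For $s\ge1/2$, the recursion in Lemma 5.1 reads
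$$e_{h+1}-e_h=e_h\big((1-2s)(1-e_h)-se_h/q\big).$$
This forces $e_h\to0$, so the answer $0$ is almost always correct.

**Theorem 5.7 (Optimal advantage on Boolean formulas).** Fix a model $\mathsf{Bool}(g,\alpha)$, and assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Let $A$ be a $\mathsf{TC}^0$ predictor.

- If $\kappa>0$, then for every $\varepsilon>0$ we have $|\operatorname{adv}(A)|\le n^{-\gamma+\varepsilon}$ for infinitely many $h$. Advantage $n^{-\gamma-o(1)}$ is attained in $\mathsf{TC}^0$, and by one attention layer when $g$ is symmetric.
- If $\kappa=0$, then for every $C$ we have $|\operatorname{adv}(A)|\le n^{-C}$ for infinitely many $h$.

*Proof.* Fix $\theta\in(0,1)$, and fix $\kappa'$ as in Lemma 5.4. Apply Theorem 4.7 with $t=\lfloor\theta h/K\rfloor$ and $\eta=(\kappa'/k)^{h/2}$. Again $Z$ and $1/\eta$ are $2^{O(t)}$, so (b) holds for infinitely many $h$.

Take $\phi=\chi$, for which $\bar F=0$ and $\|F\|=1$. Since $j\ge(1-\theta)h$, equation (6) and Lemma 5.4 give
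$$|\operatorname{adv}(A)|=O\big((\kappa')^{(1-\theta)h/2}\big).$$
If $\kappa>0$, choose $\kappa'=\kappa$ and $\theta<\varepsilon/\gamma$. If $\kappa=0$, choose $\theta=1/2$ and $\kappa'$ sufficiently small.

Attainment follows from Lemma 5.5, since every linear threshold function lies in $\mathsf{TC}^0$ [GHR92]. ∎

For NAND, $\hat g(\{i\})=-\alpha$. For three-input majority, $\hat g(\{i\})=1/2$. These values give the following exponents.

| Gate | Leaf bias $\alpha$ | $\kappa$ | Optimal exponent $\gamma$ |
|---|---|---|---|
| NAND | $(\sqrt5-1)/2$ | $3-\sqrt5$ | $\log_2\frac{1+\sqrt5}{2}-\frac12\approx0.194$ |
| Majority of three | $1/2$ | $3/4$ | $\log_32-\frac12\approx0.131$ |

## 6 Conclusion

Both worst-case hardness theorems of [CLL+24] strengthen to tight bounds on random balanced formulas. For arithmetic over a finite field, a constant-depth Transformer does asymptotically no better than answering $0$. For NAND and recursive majority, it improves on counting by at most a factor $n^{o(1)}$. Rotary embeddings, polynomial precision and any constant number of further layers leave these limits unchanged.

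## 7 Discussion

We assume the non-uniform separation of $\mathsf{TC}^0$ from $\mathsf{NC}^1$, which is formally stronger than the uniform one. The circuit statements require it, since a collapse would allow exact evaluation. The separation guarantees hardness only at infinitely many lengths, and our theorems inherit that quantifier. The constants are not optimized, so the bounds say little about short formulas.

The factor $n^\varepsilon$ in Theorem 5.7 cannot be replaced by a fixed power of $\log n$. A constant-depth circuit can evaluate $\lfloor\log_kh\rfloor$ levels by table lookup. Doing so a constant number of times before applying Lemma 5.5 gains any prescribed polylogarithmic factor.

The best exponent $\delta$ in Theorem 5.6 remains open, as does the extension to formulas of random shape.

# Appendix

## A Proof of Lemma 5.2

Let $J_i^\rho$ be the $q\times q$ matrix giving the joint law of $\operatorname{val}(y)$ and $\operatorname{val}(y^\rho)$ at height $h_0+i$. Put $U_i=J_i^0$ and $\Delta_i=J_i^1-U_i$. Viewing $\phi$ as a vector, we have
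$$\operatorname{Stab}_\rho(\phi)=\phi^\top(J_j^\rho-U_j)\phi,\qquad\phi^\top\Delta_i\phi=\mathbb E\operatorname{Var}(\phi(\operatorname{val})\mid\text{skeleton}).$$

*The recursion.* For an operator $\star$, let $L_\star$ be the $q\times q^2$ matrix whose entry at $(a'',(a,a'))$ is $\mathbf 1[a\star a'=a'']$. Define
$$\mathcal T(X)=\mathbb E_\star[L_\star XL_\star^\top].$$
The two subtrees are independent, so
$$J_0^\rho=U_0+\rho\Delta_0,\qquad J_{i+1}^\rho=\mathcal T(J_i^\rho\otimes J_i^\rho).$$
The linear map $\mathcal T$ preserves $\preceq$. Also, $0\preceq X\preceq Y$ implies $0\preceq X\otimes X\preceq Y\otimes Y$. Since $U_0=\pi_{h_0}\pi_{h_0}^\top$ and $\Delta_0\succeq0$, every $J_i^\rho$ is positive semidefinite.

*Bounds on $\Delta_i$.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/q$, so that $\phi^\top\Pi\phi=\min_{m\in\mathbb R}\sum_a(\phi(a)-m)^2$. This bounds the variance of $\phi$ under any law, and hence $\Delta_i\preceq\Pi$.

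By Lemma 5.1, the value $0$ has probability at least $1/q$ given any skeleton. Thus $U_i(0,a)\ge\pi_{h_0+i}(a)/q\ge c_0$, where $c_0=\beta/q$. It follows that
$$\phi^\top\Delta_i\phi=\frac12\sum_{a,a'}U_i(a,a')(\phi(a)-\phi(a'))^2\ge c_0\sum_a(\phi(a)-\phi(0))^2\ge c_0\,\phi^\top\Pi\phi.$$

If the entries of $\phi$ sum to zero, then every row and column of the array $\phi(a+a')$ sums to zero. So $\Pi\otimes\Pi$ fixes that array, while it annihilates constant arrays. This shows that $L_+(\Pi\otimes\Pi)L_+^\top=q\Pi$. Keeping only the addition gate in $\mathcal T$, we obtain
$$\mathcal T(\Delta_i\otimes\Delta_i)\succeq\frac{1-s}{2}\,c_0^2\,q\,\Pi\succeq c_1\Delta_{i+1},\qquad c_1=c_0^2/2.\tag{7}$$

*Contraction.* Define $\rho_0=\rho$ and $\rho_{i+1}=\rho_i-c_1\rho_i(1-\rho_i)$. We claim that $J_i^\rho\preceq U_i+\rho_i\Delta_i$ for all $i$. This holds at $i=0$.

For the inductive step, note that $\Delta_{i+1}=\mathcal T(U_i\otimes\Delta_i+\Delta_i\otimes U_i+\Delta_i\otimes\Delta_i)$. Together with (7), this gives
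$$\begin{aligned}J_{i+1}^\rho&\preceq\mathcal T\big((U_i+\rho_i\Delta_i)^{\otimes2}\big)\\&=U_{i+1}+\rho_i\Delta_{i+1}-\rho_i(1-\rho_i)\,\mathcal T(\Delta_i\otimes\Delta_i)\\&\preceq U_{i+1}+\rho_{i+1}\Delta_{i+1}.\end{aligned}$$
The sequence $\rho_i$ decreases, so $\rho_j\le(1-c_1(1-\rho))^j$. An indicator satisfies $\phi^\top\Delta_j\phi\le1$. The lemma follows with $c=c_1(1-\rho)$. ∎

## B Missing Proofs in Section 5.2

**Proof of Lemma 5.3.** Stationarity gives (A1) with $\beta=\min(\alpha,1-\alpha)$.

Suppose $\kappa=1$. Then $g$ has degree one over the reals. A degree-one function with two relevant variables takes at least three values, so $g$ is a literal. This is excluded, and hence $\kappa<1$.

For (A2), write $\chi\circ g=u+\chi(x_i)v$, where $u$ and $v$ do not depend on $x_i$. Then $v\in\{0,\pm1\}$, and $v\ne0$ exactly when edge $i$ is open. The probability of that event is $\mathbb E[v^2]=\sum_{S\ni i}\hat g(S)^2$. So the expected number of open edges is
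$$\sum_S|S|\,\hat g(S)^2\ge2-\kappa>1.$$

We verify (A3) with $\ell=2$. Since $g$ is onto, any leaf label can be expanded into a template of height one by choosing a preimage of each output value. This handles $a=b$ and lets us pad templates to height two. It remains to construct AND and NAND.

*Case 1: $g$ is monotone.* If all minimal $1$-inputs had weight one, then $g$ would be an OR of some number $m$ of variables. Stationarity would give $1-\alpha=(1-\alpha)^m$, so $m=1$, which is excluded. Thus some minimal $1$-input has two ones. Replacing them by $\xi_1,\xi_2$ gives AND. Dually, some maximal $0$-input has two zeros. Replacing them by $\neg\xi_1,\neg\xi_2$ gives NAND.

*Case 2: $g$ is not monotone.* In the polynomial for $g$ over $\mathrm{GF}(2)$, choose a monomial of least degree among those of degree at least two. Keep two of its variables free, set its other variables to $1$, and set all remaining variables to $0$. The restriction has the form $(x+a_1)(x'+a_2)+a_3$. Substituting literals gives AND or NAND at height one. Since $g$ is not monotone, some restriction of $g$ is a negation. Placing it on top gives the other function. ∎

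**Proof of Lemma 5.5.** Let $F=\chi\circ\operatorname{val}$, and expand $F$ in the biased Fourier basis of the leaves. Its degree-one weight is the linear coefficient of the $h$-fold iterate of $G$ from Lemma 5.4, which is $\kappa^h$. Normalize the degree-one part to obtain
$$Y=\sum_ia_i\chi(y_i),\qquad\sum_ia_i^2=1,\qquad\mathbb E[YF]=\kappa^{h/2}.$$

Put $\Psi(u)=\mathbb E[\mathbf 1[Y>u]F]$. Since $\mathbb EF=0$, we have $\int_{\mathbb R}\Psi(u)\,du=\kappa^{h/2}$, and also $\Psi(u)=-\mathbb E[\mathbf 1[Y\le u]F]$. Cauchy–Schwarz and Hoeffding's inequality give
$$|\Psi(u)|\le\Pr[|Y|\ge|u|]^{1/2}\le\sqrt2\,\exp(-\sigma^2u^2).$$
For a large enough constant $C$, the range $|u|>C\sqrt h$ contributes at most $\kappa^{h/2}/2$ to the integral. Hence some $u$ satisfies
$$\Psi(u)\ge\frac{\kappa^{h/2}}{4C\sqrt h}.$$
By (6), the predictor $\mathbf 1[Y>u]$ has the claimed advantage.

If $g$ is symmetric, all the $a_i$ are equal, so this predictor compares the number of ones with a constant. To implement it, embed the token $1$ as $(1,0)$ and every other token as $(0,0)$. Take $W_Q=W_K=0$ and $W_V=I$, and let the other maps be identities. Attention is then uniform for any rotary frequencies, and the first output coordinate is the number of ones divided by $n$. With $O(\log n)$ bits, distinct counts remain strictly ordered after rounding, so one comparison gives the prediction. ∎
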